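\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HP}{\mathbb{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[Sharp bounds in boundary control of the CHNS equations]{Sharp bounds on the concentration in boundary control of the Cahn-Hilliard-Navier-Stokes Equations}
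\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the two-dimensional Cahn--Hilliard--Navier--Stokes (CHNS) system with the quartic potential, controlled through the boundary velocity with inflow and outflow allowed. On every smooth bounded domain and for times up to one, we bound the $L^2$ norm of the concentration by its initial value and the power $5/4$ of the space-time $L^{5/3}$ norm of the control. We then construct controls showing that both exponents are optimal. The construction assumes that the domain is simply connected, the whole boundary is controlled, the fluid starts at rest, and the initial concentration is $C^1$ and not constant on the boundary. In this setting, controls tending to zero in $L^p$ can make the concentration unbounded in $L^2$ if $p<5/3$, and can change the total mass by more than any given amount if $p<7/5$. The usual quadratic cost of a fixed change of mass in a short time $T$ lies between constant multiples of $T^{-8/17}$ and $T^{-1/2}$.
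\end{abstract}

\maketitle

\section{Introduction}
Blowing and suction through a wall are among the most practical ways to act on a fluid. In an optimal control problem their price is usually a Lebesgue norm of the boundary velocity, whereas the state equation is analysed in a much stronger norm. For a binary mixture, we ask how much can be said about the concentration from the price alone. In what follows $\Omega\subset\R^2$ is a bounded domain with smooth boundary $\Gamma$ and outward normal $\bn$, and
\[
0<T\le1,\qquad Q=\Omega\times(0,T),\qquad \Sigma=\Gamma\times(0,T).
\]
The velocity $\bu$ and the relative concentration $\varphi$ obey the controlled CHNS system
\begin{equation}\label{chns}
\left\{
\begin{aligned}
\varphi_t+\bu\cdot\nabla\varphi&=\Delta\mu,\quad \mu=-\Delta\varphi+F'(\varphi)&&\text{in }Q,\\
\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi&=\mu\nabla\varphi,\quad \dv\bu=0&&\text{in }Q,\\
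\partial_\bn\varphi=\partial_\bn\mu&=0,\quad \bu=\bh&&\text{on }\Sigma,\\
\bu(0)=\bu_0,\quad\varphi(0)&=\varphi_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
where $\nu>0$ and $F(r)=(r^2-1)^2$. The control $\bh$ has zero total flux, but $\bh\cdot\bn$ need not vanish. Hence the mass is not conserved:
\begin{equation}\label{massid}
\mathfrak m(\bh):=\int_\Omega\big(\varphi(T)-\varphi_0\big)=-\int_\Sigma\varphi\,\bh\cdot\bn .
\end{equation}

For the well-posedness of such models with impermeable walls we refer to \cite{Boyer,Abels,GMT}. Optimal boundary control of a single fluid is treated in \cite{FGH}, and that of a time-discrete CHNS system in \cite{HW}. The work closest to ours is that of Bag, Biswas and Dharmatti \cite{BBD}. They minimize
\begin{equation}\label{cost}
\mathcal J=\tfrac12\Big(\|\bu-\bu_Q\|_{L^2(Q)}^2+\|\varphi-\varphi_Q\|_{L^2(Q)}^2+\|\bu(T)-\bu_\Omega\|^2+\|\varphi(T)-\varphi_\Omega\|^2+\|\bh\|_{L^2(\Sigma)}^2\Big)
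\end{equation}
over a bounded set of possibly localised controls in a space $\mathcal U\subset L^2(0,T;H^{5/2})\cap H^1(0,T;H^{1/2})$. They obtain an optimal control, the differentiability of the control-to-state operator in the norm of $\mathcal U$, and first-order conditions. The underlying state estimates \cite{BBD2} are exponential in Sobolev norms of $\bh$, so they give no information in terms of the last term of \eqref{cost}.

Approximate controllability by a force acting inside the domain was proved for the Cahn--Hilliard equation in \cite{HMT} and for the CHNS system in \cite{HMW}. For linear systems, the cost of fast controls is a classical subject \cite{Seidman}. Examples showing that integrability assumptions on a distributed force are sharp for the planar Navier--Stokes equations are given in \cite{Gazzola}. We are not aware of an earlier sharp threshold or cost estimate for \eqref{chns}.

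\textbf{Problem description:} We want to know how large $\|\varphi(t)\|_{L^2(\Omega)}$ and $|\mathfrak m(\bh)|$ can be when $\bh\in\mathcal U$ is constrained only in a Lebesgue norm.

Our results are listed below. The bounds on the state hold on every $\Omega$, also for localised controls. The examples need Assumption \ref{ass}: $\Omega$ is simply connected, all of $\Gamma$ is controlled, $\bu_0=0$, and $\varphi_0$ is $C^1$ and not constant on $\Gamma$.
\begin{enumerate}
\item Every strong solution satisfies
\[
\sup_t\|\varphi(t)\|_{L^2}\le C\Big(\|\varphi_0\|_{L^2}+\min\Big\{\|\bh\|_{L^{5/3}(\Sigma)}^{5/4},\ \|\bh\|_{L^2(\Sigma)},\ T^{1/6}\|\bh\|_{L^2(\Sigma)}^{4/3}\Big\}\Big).
\]
[See Theorem \ref{bound}]
\item The exponent $5/3$ cannot be lowered: for $p<5/3$ the concentration is unbounded in $L^\infty(0,T;L^2)$ on every $L^p(\Sigma)$-neighbourhood of the zero control. The power $5/4$ is attained. So is the third bound, when $\|\bh\|_{L^2(\Sigma)}^2\approx T^{-\gamma}$ with $1/4<\gamma<5/8$ and $T\to0$. [See Theorem \ref{sharp}]
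\item For $p<7/5$, controls that are arbitrarily small in $L^p(\Sigma)$ can change the mass by more than any given amount, in either direction. [See Theorem \ref{mass}]
\item As $T\to0$, the least value of $\|\bh\|^2_{L^2(0,T;L^{3/2}(\Gamma))}$ needed for a fixed change of mass has the exact order $T^{-4/9}$. For $\|\bh\|^2_{L^2(\Sigma)}$ it lies between $cT^{-8/17}$ and $CT^{-1/2}$. We do not close this last gap. [See Theorem \ref{mass}]
\end{enumerate}

All examples come from Theorem \ref{drop}, which builds a droplet of height $A$ and radius $\varepsilon$ at the wall. Such a droplet survives diffusion for a time $\varepsilon^2/A^2$, so filling it takes the speed $A^2/\varepsilon$. We achieve these values up to constants, starting from fixed initial data. Two effects are used. Because of the Neumann conditions, fast inflow copies the concentration at the inlet into the domain. And the biharmonic heat flow overshoots at a jump, so that values outside the initial range become available for copying. The use of fast potential flows goes back to Coron \cite{Coron}, and their use for moving fluid particles to Glass and Horsin \cite{GH}.

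Section 2 collects the tools, and Section 3 proves the bounds on the state. Section 4 treats three limit systems on a half-plane. Section 5 transfers these results to $\Omega$ by compactness and iterates them over scales. Section 6 draws the conclusions.

\section{Preliminary}
\subsection{Functional Setup}
We write $\|\cdot\|$ for the $L^2$ norm on the spatial domain at hand, $\|\bh\|_{q,p}$ for the norm of $L^q(0,T;L^p(\Gamma))$, and $\langle r\rangle=(1+|r|^2)^{1/2}$. As in \cite{BBD}, the controls belong to
\[
\mathcal U=\Big\{\bh\in L^\infty(0,T;H^{3/2}(\Gamma))\cap L^2(0,T;H^{5/2}(\Gamma))\cap H^1(0,T;H^{1/2}(\Gamma)):\ \int_\Gamma\bh\cdot\bn=0\Big\}
\]
and satisfy $\bh(0)=\bu_0|_\Gamma$. The data are a solenoidal $\bu_0\in H^1$ and $\varphi_0\in H^2$ with $\partial_\bn\varphi_0=0$. A strong solution has $\bu\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$ and $\varphi\in L^2(0,T;H^4)\cap H^1(0,T;L^2)$. It is unique, by the usual energy estimate for a difference. Its existence for such data is stated in \cite[Theorem 2.3]{BBD}. We use that statement only for tangential controls (see \cite{BBD2}), in order to prolong our examples.

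\begin{assumption}\label{ass}
The domain $\Omega$ is simply connected, the control may act on all of $\Gamma$, and $\bu_0=0$. Moreover $\varphi_0\in H^2\cap C^1(\overline\Omega)$, $\partial_\bn\varphi_0=0$, and $\varphi_0|_\Gamma$ is not constant.
\end{assumption}

The Gagliardo--Nirenberg inequality $\|f\|_{L^r}^r\le C\|f\|_{L^1}\|f\|_{H^1}^{r-1}$ and the $W^{1,1}$ trace theorem for $|f|^r$ give
\begin{equation}\label{trace}
\|f\|_{L^r(\Gamma)}^r\le C\|f\|_{L^{2r-2}}^{r-1}\|f\|_{H^1}\le C\|f\|_{L^1}^{1/2}\|f\|_{H^1}^{r-1/2},\qquad 3/2\le r<\infty .
\end{equation}

\subsection{Energy Relations}
Here we use only the equations for $\varphi$ and $\dv\bu=0$. Testing with $2\varphi$ and using $F''(r)=12r^2-4$, we get
\begin{equation}\label{L2}
\frac{d}{dt}\|\varphi\|^2+\|\Delta\varphi\|^2+6\|\nabla(\varphi^2)\|^2\le16\|\varphi\|^2-\int_\Gamma\varphi^2\,\bu\cdot\bn .
\end{equation}
Put
\[
\mathcal E=\int_\Omega\Big(\tfrac12|\nabla\varphi|^2+F(\varphi)\Big),\qquad e=1+\|\varphi\|_{H^1}^2+\|\varphi^2\|^2,\qquad D=1+\|\varphi\|_{H^2}^2+\|\varphi^2\|_{H^1}^2 .
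\]
Let $\bu=\bU+\bw$, where both fields are solenoidal, $\bU$ is smooth and $\bw\cdot\bn=0$. We have
\[
\int_\Omega\mu\,\bU\cdot\nabla\varphi=\int_\Omega\nabla\varphi\cdot(\nabla\bU)\nabla\varphi+\int_\Gamma\Big(\tfrac12|\nabla\varphi|^2+F(\varphi)\Big)\bU\cdot\bn ,
\]
so testing with $\mu$ yields
\begin{equation}\label{energy}
\mathcal E'+\|\nabla\mu\|^2\le C\|\nabla\bU\|_{L^\infty}e+C\|\bU\|_{L^\infty}(eD)^{1/2}+\int_\Omega\varphi\,\bw\cdot\nabla\mu .
\end{equation}

\subsection{Potential Flows as Controls}
We shall prescribe the normal velocity, and let the tangential velocity be determined by the condition of zero boundary vorticity from \cite{Lions}.

\begin{proposition}\label{slip}
Let Assumption \ref{ass} hold. Let $\bU$ be smooth on $\overline Q$, solenoidal and curl-free, with $\bU(0)=0$. Then \eqref{chns} has a strong solution $\bu=\bU+\bw$ whose trace $\bh$ lies in $\mathcal U$, such that $\bw\cdot\bn=0$ and
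\begin{equation}\label{vort}
\|\bw(t)\|_{L^4(\Omega)}+\|\bw(t)\|_{L^2(\Gamma)}\le C\int_0^t\|\nabla\mu\|\,\|\nabla\varphi\|_{L^4}.
\end{equation}
\end{proposition}
\begin{proof}
Couple the equations for $\varphi$ with
\begin{equation}\label{omega}
\omega_t+\bu\cdot\nabla\omega-\nu\Delta\omega=\partial_1\mu\,\partial_2\varphi-\partial_2\mu\,\partial_1\varphi,\qquad\omega|_\Sigma=0,\quad\omega(0)=0,
\end{equation}
where $\curl\bw=\omega$, $\dv\bw=0$ and $\bw\cdot\bn=0$. As $\Omega$ is simply connected, this gives the momentum equation. The system is semilinear, and a contraction gives a unique local solution with $\varphi$ in the strong class and $\omega\in L^2(H^2)\cap H^1(L^2)$.

The solution is global. Indeed, \eqref{L2} bounds $\|\varphi\|$ and $\int D\,dt$. The momentum equation gives
\[
\frac12\frac d{dt}\|\bw\|^2+\nu\|\omega\|^2\le\|\bU\|_{L^\infty}\|\omega\|\|\bw\|-\int_\Omega\varphi\,\bw\cdot\nabla\mu .
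\]
Adding \eqref{energy}, we bound $\varphi$ in $L^\infty(H^1)$ and $\bw$ in $L^\infty(L^2)\cap L^2(H^1)\subset L^4(Q)$. Then
\[
\|\bu\cdot\nabla\varphi\|^2+\|\Delta F'(\varphi)\|^2\le C\big(\|\bu\|_{L^4}^2+D\big)\|\varphi\|_{H^2}^2,
\]
so testing with $\Delta^2\varphi$ bounds $\varphi$ in the strong class. The right-hand side of \eqref{omega} is now bounded in $L^2(Q)$, and testing with $\Delta\omega$ bounds $\omega$ in its class. Hence $\bw\in L^2(H^3)\cap H^1(H^1)$ and $\bh\in\mathcal U$.

Since $\omega$ vanishes on $\Gamma$, \eqref{omega} gives $\frac d{dt}\|\omega\|_{L^{4/3}}\le\|\nabla\mu\|\|\nabla\varphi\|_{L^4}$, whatever the size of $\bU$. Now \eqref{vort} follows from $\|\bw\|_{W^{1,4/3}}\le C\|\omega\|_{L^{4/3}}$.
\end{proof}

\subsection{The Porous Medium Equation}
We recall the following facts, which hold for data of either sign.

\begin{theorem}[\cite{BC,DiB,Vaz1,Vaz2}]\label{pme}
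For $\Phi_0\in L^2(\R^2)$, the equation $\Phi_s=4\Delta\Phi^3$ has exactly one distributional solution $P_s\Phi_0$ in $L^\infty(0,s_1;L^2)\cap L^6(\R^2\times(0,s_1))$ with datum $\Phi_0$, for each $s_1>0$. For $s\ge s_0>0$ it is bounded and uniformly continuous, with bound and modulus depending only on $s_0$ and a bound for $\|\Phi_0\|$. If $\Phi_0$ is also bounded, the solution is bounded and $\nabla\Phi^3\in L^2(\R^2\times(0,s_1))$.
\end{theorem}

Uniqueness in this class is the argument of \cite{BC}: test the equation for a difference $d$ with $(\delta-\Delta)^{-1}d$, and use that $\delta(\delta-\Delta)^{-1}\to0$ strongly in $L^2$. By compactness and uniqueness, $P_s\Phi_0(z)$ depends continuously on $\Phi_0\in L^2$ for fixed $z$ and $s>0$. On a half-plane, $P_s$ is defined by even reflection.

\section{Lower Bounds for the Control Effort}
\begin{theorem}\label{bound}
For a strong solution of \eqref{chns}, set
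\[
\mathcal Y=\sup_{t\le T}\|\varphi\|^2+\int_0^T\big(\|\Delta\varphi\|^2+\|\nabla(\varphi^2)\|^2\big)\,dt .
\]
Let $1<p\le2$ and $4/q+1/p=3$. Then, with $C=C(\Omega,p)$,
\begin{align}
\mathcal Y&\le C\Big(\|\varphi_0\|^2+\min\Big\{\|\bh\cdot\bn\|_{q,p}^{q/(q-1)},\ \|\bh\cdot\bn\|_{2,p}^2\Big\}\Big),\label{Y}\\
|\mathfrak m(\bh)|&\le C\|\bh\cdot\bn\|_{2,3/2}\big((T\mathcal Y)^{1/3}+(T\mathcal Y)^{1/2}\big).\label{M}
\end{align}
In particular,
\begin{equation}\label{Y2}
\mathcal Y\le C\Big(\|\varphi_0\|^2+\min\Big\{\|\bh\|_{L^{5/3}(\Sigma)}^{5/2},\ \|\bh\|_{L^2(\Sigma)}^2,\ T^{1/3}\|\bh\|_{L^2(\Sigma)}^{8/3},\ T^{1/5}\|\bh\|_{2,3/2}^{12/5}\Big\}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $k=\|\bh\cdot\bn\|_{L^p(\Gamma)}$, $d=\|\nabla(\varphi^2)\|$ and $\beta=(p-1)/(2p)$, so that $q=2/(1+\beta)$. The total flux is zero, so we may subtract from $\varphi^2$ its mean over $\Omega$ in the last term of \eqref{L2}. By \eqref{trace} and Poincar\'e's inequality, this term is at most
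\[
Ck\|\varphi\|^{2\beta}d^{1-\beta}\le d^2+Ck^q\mathcal Y^{2-q}.
\]
It is also at most $Ckd\le d^2+Ck^2$. Gronwall's and Young's inequalities give \eqref{Y}. The pairs $(p,q)=(\frac53,\frac53)$, $(2,\frac85)$, $(\frac32,\frac{12}7)$ and H\"older's inequality in time give \eqref{Y2}.

Next, \eqref{trace} with $f=\varphi^2$ and $r=3/2$ gives $\|\varphi\|_{L^3(\Gamma)}^3\le C\mathcal Y^{1/2}(d+\mathcal Y)$. Hence $\int_0^T\|\varphi\|_{L^3(\Gamma)}^2\le C((T\mathcal Y)^{2/3}+T\mathcal Y)$, and \eqref{M} follows from \eqref{massid}.
\end{proof}

\begin{remark}
The momentum equation was not used. The localising operator of \cite{BBD} is bounded on $L^p(\Gamma)$, so \eqref{Y2} also applies to their controls. In particular $\mathcal J\ge c\|\varphi_\Omega\|^2-C\|\varphi_0\|^2$, however large the admissible set is.
\end{remark}

\section{Limit Systems on the Half-Plane}
Let $\HP=\{z=(x,y):y>0\}$ and $e_2=(0,1)$. Let $B_r(x_0)$ be the half-disc in $\HP$ of radius $r$ centred at $(x_0,0)$, and $B_r=B_r(0)$. For $g\in C_c^\infty(\R)$ set
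\[
V_g(z)=\frac1\pi\int_\R g(\xi)\frac{z-(\xi,0)}{|z-(\xi,0)|^2}\,d\xi .
\]
This is a smooth harmonic gradient on $\overline\HP$, whose second component equals $g$ on $\partial\HP$. Thus $g>0$ means blowing. A \emph{profile} is a function $g(x,s)$ in $C_c^\infty(\R\times(0,1))$.

\subsection{Fast Suction and Blowing}
We consider
\begin{equation}\label{model}
\Phi_s+V\cdot\nabla\Phi+\Delta^2\Phi=4\sigma\Delta\Phi^3\ \text{ in }\HP,\qquad\Phi_y=\Delta\Phi_y=0\ \text{ on }\partial\HP,
\end{equation}
in the space $X$ with norm $\|\Phi\|_X=\|\zeta\Phi\|$, in two cases:
\[
\text{(L)}\quad\sigma=0,\ \ \zeta=\langle x\rangle^{-2}\langle y\rangle^{-2};\qquad\qquad\text{(N)}\quad0<\sigma\le1,\ \ \zeta=1 .
\]
For bounded measurable $V$ and a datum in $X$, there is a unique weak solution with $\zeta\Phi\in L^\infty(L^2)\cap L^2(H^2)$. It is continuous in time with values in $X$. It depends continuously on the datum, and on $V$ under bounded a.e.\ convergence. These facts follow by testing with $\zeta^2\Phi$. The cubic term has a good sign, and in a difference it is controlled by $\|\Phi\|_{L^\infty}^4\le C\|\Phi\|^2\|\Phi\|_{H^2}^2$.

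A state is \emph{reachable in time $s_0$} if it is an $X$-limit of states $\Phi(s_1)$ with $s_1\le s_0$, where $V=V_g$ and the profile $g$ is supported in $s<s_1$. It is \emph{instantly reachable} if this holds for all $s_0>0$. By continuous dependence, such moves can be concatenated, and bounded a.e.\ limits of fields $V_g$ may be used as well.

Let $\mathcal V$ be the vector space of bounded pointwise limits of fields $V_g$, $g\in C_c^\infty(\R)$, whose derivatives of all orders are bounded on $\overline\HP$. It contains $e_2=\lim_{R\to\infty}V_g(\cdot/R)$, where $g$ is even and $g(0)=1$. For $f\in C_c^\infty(\R)$ it also contains the rotated field $V^f=(V_{f,2},-V_{f,1})$, whose tangential trace is $f$. Indeed, $V^f=V_g$ for some $g\in H^1(\R)$, and $\|V_g\|_{L^\infty}\le C\|g\|_{H^1}$.

\begin{lemma}\label{fast}
In both cases, the following states are instantly reachable from $\Phi_0\in X$:
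\begin{enumerate}
\item[(i)] $\Phi_0\circ Z_1$, where $Z_s$ is the flow of $-V$, $V\in\mathcal V$, and $V_2\le0$ on $\partial\HP$;
\item[(ii)] $\Phi_0(x,(y-b)_+)$, where $b>0$, provided that $\nabla\Phi_0\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the field $V/\delta$ and rescale time, so that $\Phi_s+V\cdot\nabla\Phi=\delta\Delta(4\sigma\Phi^3-\Delta\Phi)$. Below, $C$ is independent of $\delta$ and $\psi$.

(i) Let $\psi\in C_c^\infty(\overline\HP\times[0,1])$ with $\psi_y=0$ on $\partial\HP$, and test the equation for $\Phi-\psi$ with $\zeta^2(\Phi-\psi)$. The boundary term has a good sign because $V_2\le0$. The choice $\psi=0$ bounds $\|\Phi\|_X$ uniformly in $\delta$. In general the terms carrying $\delta$ are then at most
\[
-c\delta\|\zeta\Phi\|_{H^2}^2+\delta C_\psi(1+\|\zeta\Phi\|_{H^2})\le\delta C_\psi ,
\]
and so
\[
\frac d{ds}\|\Phi-\psi\|_X^2\le C\|\Phi-\psi\|_X^2+\|\psi_s+V\cdot\nabla\psi\|_X^2+\delta C_\psi .
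\]
The map $Z_s$ sends $\HP$ injectively into $\HP$, preserves area and has bounded displacement. Hence composition with it is bounded on $X$. Choose $\psi_0\in C_c^\infty(\overline\HP)$ close to $\Phi_0$ in $X$. Then choose $\psi$ close to the transport solution $\psi_0\circ Z_s$ in $C^1([0,1];H^1)$; the Neumann condition is no obstacle in this norm. Letting $\delta\to0$ proves (i).

(ii) Take $V=e_2$. Let $\psi_0\in C_c^\infty(\overline\HP)$ be independent of $y$ near $\partial\HP$. Then $\psi=\psi_0(x,(y-s)_+)$ is smooth and $\psi_s+\psi_y=0$. Set $d=\Phi-\psi$, $v=d_y$ and
\[
N_0=\|\zeta d\|^2+\|\zeta v\|^2,\qquad N_2=\|\zeta d\|_{H^2}^2+\|\zeta v\|_{H^2}^2 .
\]
On $\partial\HP$ we have $v=\Delta v=0$. Test the equation for $d$ with $\zeta^2d$, and its $y$-derivative with $\zeta^2v$. The only boundary term is $\frac12\int_{\partial\HP}\zeta^2d^2\le CN_0$. We obtain
\[
N_0'+c\delta N_2\le CN_0+\delta C_\psi\big(1+\sigma\|d\|_{L^\infty}^4\big)(1+N_0).
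\]
In case (N), integrating $\partial_x\partial_y(d^2)$ gives
\[
\|d\|_{L^\infty}^2\le2\big(\|d_x\|\|v\|+\|d\|\|v_x\|\big)\le CN_0^{3/4}N_2^{1/4}.
\]
Thus $N_0'\le CN_0+\delta C_\psi(1+N_0)^5$ in both cases, and $\limsup_{\delta\to0}N_0(b)\le e^{Cb}N_0(0)$. By the trace theorem, $\|\psi(b)-\Phi_0(x,(y-b)_+)\|_X^2\le C_bN_0(0)$. By density, $N_0(0)$ can be made arbitrarily small.
\end{proof}

\subsection{Amplification and Widening}
\begin{lemma}\label{amp}
In case \emph{(L)}, let $\Phi_0\in X$ and $\partial_x\Phi_0\not\equiv0$. Then $G\sgn x$ is reachable in time $1/2$ for every $G>0$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the set of functions with all derivatives in $X$. After a short free evolution ($V=0$), the state is in $\mathcal A$ and still depends on $x$. Suction with $V=-y_0e_2$ brings to the wall a horizontal line on which the state is a nonconstant function $f(x)$. Lemma \ref{fast}(ii) with $b\to\infty$ replaces any state in $\mathcal A$ by its trace, regarded as a function on $\HP$. So we reach $f\in\mathcal A$.

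We claim that $f\circ\rho$ is instantly reachable from $f$ for each diffeomorphism $\rho$ of $\R$ that is the identity outside a compact set. Let $j\in C_c^\infty(\R)$ and $C\ge\|V^j\|_{L^\infty}$. Apply Lemma \ref{fast}(i) with $V=-(V^j+Ce_2)/n$, and again replace the state by its trace. This composes $f$ with a map $x+j(x)/n+O(n^{-2})$, the error being measured in $C^1(\R)$. The linear isotopy from the identity to $\rho$ writes $\rho$ as a product of $n$ maps $x+j_i(x)/n$, with the $j_i$ in a bounded subset of $C_c^\infty(\R)$. The accumulated error is $O(1/n)$ in $C^1(\R)$, which proves the claim.

Denote by $[\alpha,\beta]$ the function equal to $\alpha$ for $x<0$ and to $\beta$ for $x>0$. Given $x_1<x_2$, let $\rho$ send $(-n,-1/n)$ close to $x_1$ and $(1/n,n)$ close to $x_2$, and be the identity outside a very slightly larger interval than $(-n,n)$. Letting $n\to\infty$, we see that $[f(x_1),f(x_2)]$ is instantly reachable from $f$.

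The free evolution of $[\alpha,\beta]$ is $\alpha+(\beta-\alpha)S(xs^{-1/4})\in\mathcal A$, where $S(x)=\int_{-\infty}^x\kappa$ and $\hat\kappa(\xi)=e^{-\xi^4}$. We have $S(-x)=1-S(x)$ and
\[
\int_0^\infty x(1-S(x))\,dx=\frac14\int_\R x^2\kappa=0 .
\]
Since $S(0)=1/2$, there are $x_0,\gamma>0$ with $S(x_0)=1+\gamma$ and $S(-x_0)=-\gamma$. In particular $S$ is not monotone, so after one free evolution we may assume $\alpha<\beta$. From $[\alpha,\beta]$ we then reach
\[
[\alpha-\gamma(\beta-\alpha),\ \beta+\gamma(\beta-\alpha)]
\]
in an arbitrarily short time. Repeat this until $\alpha<-G$ and $\beta>G$. One more free evolution and the intermediate value theorem give $[-G,G]$.
\end{proof}

\begin{lemma}\label{wide}
In case \emph{(N)}, let $\Phi_0\in L^2$ be positive on a set of positive measure. There are $x_0\in\R$ and a bounded continuous $f\in L^2(\R)$ with $f(0)>0$ such that, for every $k\ge1$, some state $\Phi'$ with
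\[
\big\|\Phi'-f\big((x-x_0)/k\big)\mathbf 1_{\{y<k\}}\big\|\le\|\Phi_0\|
\]
is reachable in time $1/2$.
\end{lemma}
\begin{proof}
A short free evolution followed by uniform suction gives a state in $H^2$, of $L^2$ norm at most $\|\Phi_0\|$, whose trace is positive at some $x_0$. Translate so that $x_0=0$, and call the trace $f$. Blowing with $b=k^2$ gives $f(x)\mathbf 1_{\{y<k^2\}}$ plus a remainder of norm at most $\|\Phi_0\|$.

Choose $g\le0$ even and supported away from $0$, with $-\frac1\pi\int g(\xi)\xi^{-2}d\xi=\log k$. Then $V_g(0)=0$ and $\nabla V_g(0)=\operatorname{diag}(\log k,-\log k)$. Apply Lemma \ref{fast}(i) to $RV_g(\cdot/R)$. As $R\to\infty$, the maps $Z_1$ converge locally uniformly to the area-preserving bijection $(x/k,ky)$. The composition operators are contractions on $L^2$ and their limit is an isometry, so they converge strongly. This gives $\Phi'$.
\end{proof}

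\subsection{Injection into a Porous Medium}
An \emph{energy solution} on $[s_0,s_1]$ is a weakly continuous $\Phi\in L^\infty(L^2\cap L^4)$, with $\Phi^3\in L^2(H^1(\HP))$, such that
\begin{equation}\label{weak}
\langle\Phi_s,\varrho\rangle=\int_\HP(\Phi V_g-4\nabla\Phi^3)\cdot\nabla\varrho+\int_{\partial\HP}g\Phi\varrho\qquad\text{for all }\varrho\in H^1(\HP).
\end{equation}
We shall not need uniqueness for this problem.

Let $g_0\ge0$ be smooth and supported in $(-r/2,r/2)$, with $\int g_0=1$. Let $O(t)$ be the region bounded by $\partial\HP$ and the image of the semicircle $|z|=r$ under the time-$t$ flow of $V_{g_0}$. Since $\operatorname{Re}\,(1-w)^{-1}\ge(1+|w|)^{-1}$ for complex $|w|<1$, the radial component of $V_{g_0}$ is at least $1/(\pi(|z|+r))$ for $|z|\ge r$. Therefore
\begin{equation}\label{region}
O(t)\supset B_r\quad(t\ge0),\qquad O(\pi R^2/2)\supset B_{R-r}.
\end{equation}

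\begin{lemma}\label{barrier}
Given $g_0,r$ as above, $\bar\vartheta\ge0$, $k\ne0$ and $M\ge|k|$, there is $L_1$ with the following property. Let $g=\vartheta'(s)g_0(x)$, where $\vartheta$ is smooth and nondecreasing, $\vartheta(s_0)=0$ and $\vartheta\le\bar\vartheta$. If an energy solution satisfies $\Phi(s_0)\ge-M$ in $\HP$ and $\Phi(s_0)\ge k$ in $B_{2r}$, then
\[
\Phi(s)\ge k-L_1(s-s_0)\quad\text{in }O(\vartheta(s)),\qquad0\le s-s_0\le1/L_1 .
\]
\end{lemma}
\begin{proof}
Take a smooth radial $\Psi_0\le k$, equal to $k$ near $\overline{B_r}$ and to $-M$ outside $B_{2r}$. Let $\Psi(s)$ equal $k$ in $O(\vartheta(s))$ and be the transport of $\Psi_0$ by $V_g$ elsewhere. Away from the support of $g_0$, the field $V_{g_0}$ extends smoothly by reflection. Hence $\Psi$ is smooth and $\Psi_y=0$ on $\partial\HP$. Its spatial derivatives are bounded independently of $\vartheta'$. For $L(s-s_0)\le1$ put
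\[
\psi=\Psi\exp\big(-L(s-s_0)\sgn\Psi\big).
\]
Then $\psi$ is Lipschitz, $\psi^3$ is $C^2$, and
\[
\psi_s+V_g\cdot\nabla\psi=-L|\psi|,\qquad4|\Delta\psi^3|\le L_0|\psi|,
\]
with $L_0$ independent of $L$ and $\vartheta'$. We take $L=2L_0$ and prove that $\Phi\ge\psi$, which implies the lemma.

Let $d=(\psi-\Phi)_+$, $v=(\psi^3-\Phi^3)_+\in L^2(H^1)$ and
\[
\mathcal B=\int_{\psi-d}^\psi(\psi^3-t^3)\,dt=\tfrac32\psi^2d^2-\psi d^3+\tfrac14d^4\ge c\,d^2(\psi^2+d^2).
\]
The function $\mathcal B$ is convex in $\Phi$, with $\partial_\Phi\mathcal B=-v$ and $\partial_\psi\mathcal B=3\psi^2d$. The chain rule of Alt and Luckhaus \cite{AL}, obtained from convexity and difference quotients in time, gives in integrated form
\[
\frac d{ds}\int\mathcal B\le-\langle\Phi_s,v\rangle+\int3\psi^2d\,\psi_s .
\]
With $\mathcal C=\frac34(\psi^4-\Phi^4)\mathbf 1_{\{\Phi<\psi\}}$ we have $\Phi\nabla v=\nabla\mathcal C-3\psi^2d\,\nabla\psi$ and $\mathcal C-\Phi v=\mathcal B$. Taking $\varrho=v$ in \eqref{weak}, we find
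\[
\frac d{ds}\int\mathcal B+4\|\nabla v\|^2\le\int_{\partial\HP}g\mathcal B+\int\big(-3L|\psi|\psi^2d-4v\Delta\psi^3\big).
\]
Since $v\le6\psi^2d+2d^3$, the last integrand is at most $2L_0|\psi|d^3\le C\mathcal B$. On the support of $g$ we have $|\psi|\ge|k|/3$, and hence $\mathcal B\le vd\le Cv^2$. The trace and Cauchy--Schwarz inequalities give
\[
\int_{\partial\HP}g\mathcal B\le\|\nabla v\|^2+C\|v\|_{L^1(B_r)}^2\le\|\nabla v\|^2+C\int\mathcal B\int_{B_r}(\psi^2+d^2).
\]
The last factor is bounded in time and $\mathcal B(s_0)=0$. By Gronwall's lemma, $\mathcal B=0$.
\end{proof}

\section{Construction of the Control}
\begin{theorem}\label{drop}
Let Assumption \ref{ass} hold and $0<\theta<1$. There are $C,\varepsilon_0>0$ and constants $C_p$ with the following property. Suppose that
\[
0<\varepsilon\le\varepsilon_0,\qquad\varepsilon^{-1-\theta}\le A\le\varepsilon^{-3+\theta},\qquad C\varepsilon^2/A^2\le T\le1 .
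\]
Then, for either choice of sign, there is $\bh\in\mathcal U$ with $\bh(0)=0$ whose strong solution satisfies
\begin{equation}\label{effect}
\sup_{t\le T}\|\varphi(t)\|\ge A\varepsilon,\qquad\pm\mathfrak m(\bh)\ge A\varepsilon^2,
\end{equation}
and such that
\begin{equation}\label{price}
\|\bh\|_{q,p}\le C_p\,A^{2-2/q}\varepsilon^{2/q+1/p-1}\qquad(1<p\le2,\ 1\le q\le2).
\end{equation}
\end{theorem}

By the symmetry $\varphi\mapsto-\varphi$, it suffices to treat the plus sign.

\subsection{Frames and Steps}
Fix $\bx_*\in\Gamma$ at which the tangential derivative of $\varphi_0$ is not zero, and let $c_0=\varphi_0(\bx_*)$. Let $\Xi:\HP\to\Omega$ be a conformal bijection with $\Xi(0)=\bx_*$ and $|\Xi'(0)|=1$. A \emph{frame} $(x_c,\lambda,a)$ consists of a small centre $x_c\in\R$, a small length $\lambda>0$ and an amplitude $a>0$. For a starting time $t_0$ we set
\[
\bar a=\max\{a,1/\lambda\},\qquad Y=\bar a^2\lambda^2,\qquad\tau=\lambda^2/\bar a^2,\qquad\Phi(z,s)=a^{-1}\varphi\big(\Xi(x_c+\lambda z),t_0+\tau s\big).
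\]
Let $J(z)=|\Xi'(x_c+\lambda z)|^2$ and $\tn f=\|J^{1/2}f\|$, so that $\tn\Phi=\|\varphi\|/(a\lambda)$. The factor $J$ is bounded, and $J\to1$ locally with all derivatives as $x_c,\lambda\to0$.

The \emph{size} of a profile $g$ is its $C^3$ norm plus the largest $|x|$ on its support. Fix $g_1\in C_c^\infty(\R)$ with $\int g_1=1$, and balance the flux by putting
\[
\tilde g(x,s)=g(x,s)-\lambda g_1(x_c+\lambda x)\int_\R g(\xi,s)\,d\xi .
\]
Then $V_{\tilde g}=V_g+O(\lambda)$, and $V_{\tilde g}=\nabla\Theta$ with $\Theta$ regular at infinity. Let $\bU$ be the gradient of $\bar a^2\Theta$, regarded as a function on $\Omega$. It is smooth on $\overline\Omega$, solenoidal and curl-free. With $C$ depending on the size of $g$,
\begin{equation}\label{U}
|\bU(\bx)|\le\frac{C\bar a^2}{\lambda+|\bx-\Xi(x_c)|},\qquad|\nabla\bU|\le\frac C\tau,\qquad\|\bU\|_{L^p(\Gamma)}\le C_p\bar a^2\lambda^{1/p-1}\quad(p>1).
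\end{equation}

A \emph{step} is the evolution of $\varphi$ for $0\le s\le1$ under the velocity $\bU+\bw$, where $\bw$ is any field with
\begin{equation}\label{w}
\dv\bw=0,\qquad\bw\cdot\bn=0,\qquad\sup_t\|\bw(t)\|_{L^4}\le\bar a^2 .
\end{equation}
In the frame, the equation reads
\begin{equation}\label{scaled}
J\Phi_s+(V_{\tilde g}+W)\cdot\nabla\Phi=\Delta\hat\mu,\qquad\hat\mu=Y^{-1}\big(-J^{-1}\Delta\Phi+4a^2\lambda^2\Phi^3-4\lambda^2\Phi\big),
\end{equation}
with Neumann conditions. Here $W$ is solenoidal and tangent to $\partial\HP$, and $\|W\|_{L^4}\le C\lambda^{1/2}$.

When $x_c=0$ we also use a weighted norm. Let $\chi$ be a radial cutoff with $0\le\chi\le1$, equal to $1$ on the unit disc. With $\zeta$ as in case (L), put
\[
\zeta_\lambda=\chi(\lambda z)^4\zeta+\lambda^4,\qquad\tn f_*=\tn{\zeta_\lambda f},\qquad\tilde\Phi=\Phi-c_0/a .
\]
Regard $\zeta_\lambda$ as a function on the dilated domain $\Omega/\lambda$. By Young's inequality, $\eta=\zeta_\lambda$ satisfies, uniformly in $\lambda$,
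\begin{equation}\label{weight}
\partial_\bn\eta=0,\qquad|\nabla\eta|+|\nabla^2\eta|\le C\eta .
\end{equation}

\begin{lemma}\label{apriori}
Suppose $\|\varphi(t_0)\|^2\le KY$. During a step, with $C$ depending on $K$ and the size of $g$,
\begin{gather}
\sup\|\varphi\|^2+\int D\,dt\le CY,\qquad\frac1\tau\int e\,dt\le C\bar a^4\lambda^2,\label{a1}\\
\mathcal E(t)+\frac12\int_{t'}^t\|\nabla\mu\|^2\le\mathcal E(t')+C\bar a^4\lambda^2\qquad(t'<t).\label{a2}
\end{gather}
If moreover $x_c=0$, $a\lambda\le1$ and $\tn{\tilde\Phi(0)}_*\le K$, then $\zeta_\lambda\tilde\Phi$ is bounded by $C$ in $L^\infty(0,1;L^2)\cap L^2(0,1;H^2)$ on $\Omega/\lambda$, and
\begin{equation}\label{a3}
\|\varphi(t)\|^2\le\|\varphi(t_0)\|^2+C(a^2\lambda^2+\lambda).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{U}, $\|\bU\cdot\bn\|_{8/5,2}^{8/3}\le CY$ on the time interval of the step. So \eqref{Y} gives the first bound in \eqref{a1}. Interpolation gives $e\le CYD^{1/2}$, hence the second. In \eqref{energy}, bound the last term by $\frac12\|\nabla\mu\|^2+\frac12\bar a^4e^{1/2}$. Integrating and using \eqref{U} and \eqref{a1}, we get \eqref{a2}.

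For the second part we work on $\Omega/\lambda$, where the Sobolev, trace and elliptic constants are uniform. The velocity there is $\hat\bu=\lambda^3(\bU+\bw)$. Let $\mathcal G(r)=\int_{c_0}^r(t-c_0)F''(t)\,dt$. For any smooth $\eta$ with $\partial_\bn\eta=0$,
\begin{multline}\label{local}
\frac12\frac d{ds}\int\eta^2\tilde\Phi^2+\int\Delta\tilde\Phi\,\Delta(\eta^2\tilde\Phi)+\lambda^2\int\eta^2F''(\varphi)|\nabla\tilde\Phi|^2\\
=\frac12\int\tilde\Phi^2\,\hat\bu\cdot\nabla\eta^2-\frac12\int_{\Gamma/\lambda}\eta^2\tilde\Phi^2\,\hat\bu\cdot\bn+\frac{\lambda^2}{a^2}\int\mathcal G(\varphi)\Delta\eta^2 .
\end{multline}
Suppose that \eqref{weight} holds, and put $v=\eta\tilde\Phi$. We have $|\mathcal G(r)|\le C((r-c_0)^2+(r-c_0)^4)$ and
\[
a^2\lambda^2\int\eta^2\tilde\Phi^4\le\|\varphi-c_0\|_{L^2(\Omega)}^2\|v\|_{L^\infty}^2\le C\|\varphi-c_0\|_{L^2(\Omega)}^2\|v\|\|v\|_{H^2}.
\]
Also $F''\ge-4$, and $\lambda^3\bw$ is bounded in $L^4(\Omega/\lambda)$. Therefore
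\begin{equation}\label{gron}
\frac d{ds}\|v\|^2+c\|v\|_{H^2}^2\le C'\big(1+\|\varphi-c_0\|_{L^2(\Omega)}^4\big)\|v\|^2+C'\int_{\Omega/\lambda}|\lambda^3\bU|v^2+C'\int_{\Gamma/\lambda}|\lambda^3\bU|v^2,
\end{equation}
where $c$ and $C'$ do not depend on $g$. As $\lambda^3\bU$ is bounded, the choice $\eta=\zeta_\lambda$ gives the weighted bound.

Finally, integrate \eqref{L2} in time. By the weighted bound, the part $g$ of $\tilde g$ contributes at most $C\lambda^2(1+a^2)$. The balancing part contributes at most $C\lambda^2\int_0^1\|\varphi\|_{L^2(\Gamma)}^2ds$. This is $O(\lambda)$, because $\|\varphi\|_{L^2(\Gamma)}^2\le CD^{1/4}$ and $\int_0^1D\,ds\le C\lambda^{-4}$. This proves \eqref{a3}.
\end{proof}

\subsection{Passage to the Limit Systems}
\begin{lemma}\label{limit}
Consider a sequence of steps with one profile $g$, with $x_{c,n},\lambda_n\to0$ and $\|\varphi_n(t_0)\|^2\le KY_n$. The following hold along a subsequence, with $C_K$ independent of $g$. In each case the initial datum of $\Phi$ is the local weak limit of the rescaled data.
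\begin{enumerate}
\item[(L)] Let $x_{c,n}=0$, $a_n\lambda_n\to0$ and $\tn{\tilde\Phi_n(0)}_*\le K$. Then $\tilde\Phi_n$ converges locally to a solution $\Phi$ of \eqref{model} in case \emph{(L)}. For a.e.\ $s$ and every bounded $f$,
\[
\limsup\tn{\tilde\Phi_n(s)-f}_*\le\|\Phi(s)-f\|_X+C_K .
\]
\item[(N)] Let $1\ge a_n^2\lambda_n^2\to\sigma>0$. Then $\Phi_n$ converges locally to a solution $\Phi$ of \eqref{model} in case \emph{(N)}. For a.e.\ $s$ and every $f\in L^2$,
\[
\limsup\tn{\Phi_n(s)-f}\le\|\Phi(s)-f\|+C_K .
\]
\item[(P)] Let $a_n\lambda_n\to\infty$, and let $g=0$ for $s\le s_0$, where $s_0>0$. Then $\Phi_n(s)\rightharpoonup\Phi(s)$ in $L^2_{\rm loc}$ for every $s$. Here $\Phi(s_0)=P_{s_0}\Phi(0)$, and $\Phi$ is an energy solution on $[s_0,1]$. Moreover,
\begin{align}
\limsup\tn{\Phi_n(s)}^2&\le\limsup\tn{\Phi_n(0)}^2+\int_0^s\!\!\int_{\partial\HP}g\Phi^2,\label{p1}\\
\int_\HP J_n\big(\Phi_n(s)-\Phi_n(0)\big)&\to\int_0^s\!\!\int_{\partial\HP}g\Phi .\label{p2}
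\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Local spaces are taken up to $\partial\HP$. In cases (L) and (N), Lemma \ref{apriori} bounds the sequence in $L^\infty(L^2_{\rm loc})\cap L^2(H^2_{\rm loc})$. In case (L), the potential part of $\hat\mu$ is a constant plus $O(a^2\lambda^2|\tilde\Phi|^3+\lambda^2|\tilde\Phi|)$. Thus \eqref{scaled} bounds the time derivatives in a negative Sobolev space. The Aubin--Lions lemma gives convergence in $L^2(H^1_{\rm loc})$, and in $L^2_{\rm loc}$ for a.e.\ $s$. We pass to the limit in \eqref{scaled} against compactly supported test functions with zero normal derivative. By lower semicontinuity, the limit lies in the uniqueness class of \eqref{model}.

It remains to bound the tails independently of $g$. Let $\chi_R=1-\chi(z/R)$. By \eqref{U}, $|\lambda^3\bU|\le C_g/R$ on its support.

In case (L), use \eqref{gron} with $\eta=\zeta_\lambda(\chi_R+1/R)$, which satisfies \eqref{weight} uniformly in $R$. The last two terms have time integral at most $C_g/R$. By \eqref{a3}, $\|\varphi_n\|^2\le K+1$ for large $n$. Gronwall's lemma on $[0,1]$ gives $\limsup\tn{\chi_R\tilde\Phi_n(s)}_*^2\le C_K^2+C_g/R$.

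In case (N), use \eqref{local} with $c_0$ replaced by $0$ and $\eta=\chi_R$. Each term without a good sign contains a derivative of $\chi_R$, the factor $\lambda^3\bU\chi_R$, or the factor $\lambda^2$. By \eqref{a1}, we get $\limsup\tn{\chi_R\Phi_n(s)}^2\le K+C_g/R$. In both cases the tail of $f$ tends to zero, and we let $R\to\infty$.

In case (P), \eqref{a1} bounds $\Phi_n$ in $L^\infty(L^2(J\,dz))$ and $\nabla(\Phi_n|\Phi_n|)$ in space-time $L^2$. By interpolation it bounds $\Phi_n$ in $L^6(J\,dz\,ds)$. It also shows that $Y_n^{-1}\Delta\Phi_n\to0$ in space-time $L^2_{\rm loc}$. The inverse of $r\mapsto r|r|$ is $\frac12$-H\"older, so $\Phi_n$ is bounded in $L^4(W^{\alpha,4}_{\rm loc})$ for $\alpha<1/2$. By the Aubin--Lions lemma, $\Phi_n$ converges in space-time $L^r_{\rm loc}$ for $r<6$, and weakly at each time. The trace inequality then gives local $L^2$ convergence of the traces of $\Phi_n|\Phi_n|$.

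We can therefore pass to the limit in \eqref{scaled}, after integrating the transport term by parts. Theorem \ref{pme} identifies $\Phi$ on $[0,s_0]$. By \eqref{a1} there is a time in $(0,s_0)$ at which $\mathcal E\le Ca^4\lambda^2$. Then \eqref{a2} bounds $\sup_s\int J\Phi_n^4$ and $\iint|\nabla\hat\mu_n|^2$ on $[s_0,1]$. Since $\hat\mu_n\to4\Phi^3$ locally, $\Phi$ is an energy solution there.

Finally, \eqref{p1} and \eqref{p2} follow from \eqref{L2}, \eqref{massid} and the convergence of the traces. The balancing flux does not contribute, since \eqref{trace} and \eqref{a1} give $a^{-2}\int_0^1\|\varphi^2\|_{L^2(\Gamma)}ds\le C\lambda^{1/2}$.
\end{proof}

\subsection{Three Kinds of Steps}
We say that \emph{a step of size $C$ achieves} a property if the following holds. There is a profile of size at most $C$, depending only on the frame and on $\varphi(t_0)$, such that for every $\bw$ obeying \eqref{w} the property holds at some $s\le1$ later than the support of $g$. The step is stopped at that time.

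The next three propositions are proved by contradiction in the same way. If the claim fails for $C=n$, we take counterexamples and extract a weak limit $\Phi(0)$ of the rescaled data. From this limit we construct one profile $g$, whose size is at most $n$ for large $n$. It then suffices to verify the claim along a subsequence, for arbitrary fields $\bw_n$.

Fix $0\le\chi_0\in C_c^\infty(\HP)$, not identically zero on $\{x=0\}$, and let $I=(1,2)^2$. Consider the conditions
\begin{equation}\label{cone}
\tn f_*\le K,\qquad\Big|\int f\,\partial_x\chi_0\Big|\ge1/K .
\end{equation}
We fix a small $\delta_1>0$ and a large $K\ge\|\varphi_0\|^2+1$ so that, for small $\lambda$:
\begin{itemize}
\item if $\tn{f-\sgn x}_*\le\delta_1$, then $f$ satisfies \eqref{cone} and $\int_If\ge1/2$;
\item the function $f=\lambda^{-1}(\varphi_0(\Xi(\lambda z))-c_0)$ satisfies \eqref{cone}.
\end{itemize}
The second requirement can be met because $|f|\le C\min\{|z|,1/\lambda\}$, and $f$ tends locally uniformly to a nonzero multiple of $x$.

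\begin{proposition}\label{stepL}
There are $G\ge2$ and $C$ with the following property. Let $x_c=0$, $\lambda\le1/C$, $a\lambda\le1/C$ and $\|\varphi(t_0)\|^2\le K$, and let $\tilde\Phi(0)$ satisfy \eqref{cone}. Then a step of size $C$ achieves $\tn{G^{-1}\tilde\Phi(s)-\sgn x}_*\le\delta_1$.
\end{proposition}
\begin{proof}
Take $G=(C_K+2)/\delta_1$. By \eqref{cone}, the weak limit $\Phi(0)\in X$ depends on $x$. Lemma \ref{amp} and continuity in time give a profile such that $\|\Phi(s)-G\sgn x\|_X<1$ on an interval of times after its support. Lemma \ref{limit}(L) completes the proof.
\end{proof}

\begin{proposition}\label{stepP}
Let $\Phi_*\in L^2\cap L^\infty(\HP)$ satisfy $\Phi_*\ge3/4$ near the origin. There is $\delta\in(0,1/10]$ such that, for $b\in\{1/4,1/2\}$ and $R\ge1$, the following holds with some $C$. If $|x_c|+\lambda\le1/C$, $a\lambda\ge C$ and $\tn{\Phi(0)-\Phi_*}\le\delta$, then a step of size $C$ achieves
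\begin{equation}\label{plateau}
\tn{\Phi(s)-b\mathbf 1_{B_R(x_0)}}\le\|\Phi_*\|+2,\qquad\int_\Omega\big(\varphi(t_0+\tau s)-\varphi(t_0)\big)\ge bR^2a\lambda^2,
\end{equation}
for some $|x_0|\le C$.
\end{proposition}
\begin{proof}
Lemma \ref{barrier} with $\vartheta=0$ gives $s_0\in(0,1/2)$ with $P_{s_0}\Phi_*(0)>1/2$. Choose $\delta$ so that this inequality persists for all data within distance $\delta$ of $\Phi_*$. The weak limit $\Phi(0)$ is such a datum. The function $P_{s_0}\Phi(0)$ is bounded, uniformly continuous and square integrable, so it tends to zero at infinity. Hence it equals $b$ at some point $(x_0,0)$. We centre Lemma \ref{barrier} at this point.

Let $\alpha>0$ be small. Choose $r<\alpha$ so that $|P_{s_0}\Phi(0)-b|\le\alpha$ in $B_{2r}(x_0)$. Take $g=\vartheta'(s)g_0(x-x_0)$, where $\vartheta$ rises from $0$ to $\pi R^2/2$ within a compact subinterval of $(s_0,s_1)$. Apply Lemma \ref{barrier} to $\Phi$ with $k=b-\alpha$, and to $-\Phi$ with $k=-b-\alpha$. The constant $L_1$ does not depend on $\vartheta'$. So if $s_1-s_0$ is small, every limit given by Lemma \ref{limit}(P) satisfies $|\Phi-b|\le2\alpha$ in the translate of $O(\vartheta(s))$, for $s_0\le s\le s_1$.

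By \eqref{region}, this bound holds on the support of $g$, and in $B_{R-r}(x_0)$ at time $s_1$. Thus \eqref{p1} gives
\[
\limsup\tn{\Phi_n(s_1)}^2\le(\|\Phi_*\|+\delta)^2+(b+2\alpha)^2\pi R^2/2 .
\]
In particular $\|\Phi(s_1)\|$ is bounded independently of $\alpha$, so $\int_{B_R(x_0)}\Phi(s_1)=b\pi R^2/2+O(\alpha^{1/2})$. Expanding the square and using weak convergence, we obtain
\[
\limsup\tn{\Phi_n(s_1)-b\mathbf 1_{B_R(x_0)}}^2\le(\|\Phi_*\|+\delta)^2+O(\alpha^{1/2}).
\]
By \eqref{p2}, the increase of mass divided by $a_n\lambda_n^2$ has a limit at least $(b-2\alpha)\pi R^2/2$. For small $\alpha$, both parts of \eqref{plateau} follow.
\end{proof}

In the new frame $(x_c+\lambda x_0,R\lambda,ba)$, the first part of \eqref{plateau} says that the rescaled state is within $(\|\Phi_*\|+2)/(bR)$ of $\mathbf 1_{B_1}$. Let $\delta_2$ be the number $\delta$ for $\Phi_*=\mathbf 1_{B_1}$. We call a state a \emph{droplet} in a frame if $\tn{\Phi-\mathbf 1_{B_1}}\le\delta_2$.

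\begin{proposition}\label{stepN}
Given $\sigma_0,\Lambda_0>0$, there is $C$ with the following property. Let $x_c=0$, $\lambda\le1/C$, $\sigma_0\le a\lambda\le1$, $\|\varphi(t_0)\|^2\le K$ and $\int_I\Phi(0)\ge1/3$. Then two steps of size $C$ achieve a droplet in a frame $(x_c',\lambda',a')$ with $a'\lambda'\ge\Lambda_0$. This frame and the intermediate one satisfy $|x_c'|\le C\lambda$, $\lambda\le\lambda'\le C\lambda$ and $a/C\le a'\le Ca$.
\end{proposition}
\begin{proof}
We may assume that $a_n^2\lambda_n^2$ converges. Apply Lemma \ref{wide} to the weak limit $\Phi(0)$, and put $\Phi_*=f(x)\mathbf 1_{\{y<1\}}/f(0)$. Choose $R'\ge2(\|\Phi_*\|+2)/\delta_2$. Let $\delta$ and $C'$ be given by Proposition \ref{stepP} for $\Phi_*$, $b=1/2$ and $R'$. Take $k$ so large that
\[
\|\Phi(0)\|+1+C_K<\delta kf(0),\qquad kf(0)\sigma_0\ge\max\{C',2\Lambda_0\}.
\]
By Lemmas \ref{wide} and \ref{limit}(N), one step brings the state within $\delta$ of $\Phi_*$ in the frame $(\lambda x_0,k\lambda,f(0)a)$. Proposition \ref{stepP} supplies the second step.
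\end{proof}

\subsection{Proof of Theorem \ref{drop}}
Fix $R=2^j$ with $j\ge10$ and $R\ge16/\delta_2$. By Proposition \ref{stepP} there is $\Lambda_0\ge1$ with the following property. If $a\lambda\ge\Lambda_0$ and $|x_c|+\lambda$ is small, a step of bounded size turns a droplet with parameters $(\lambda,a)$ into one with parameters $(R\lambda,ba)$, for either $b\in\{1/4,1/2\}$. Put
\[
\Lambda=A\varepsilon\ge\varepsilon^{-\theta},\qquad\iota=\frac3{2j},\qquad\lambda_0=\varepsilon\Lambda^{-1-\iota}=\frac1{A\Lambda^\iota}.
\]
Constants below are independent of $\varepsilon$ and $A$, and $\varepsilon$ is small.

We build $\bU$ step by step. It is smooth in time, since every profile vanishes near both ends of its step. We take $\bw$ from Proposition \ref{slip} until the first time $t_*$, if any, at which $\|\bw\|_{L^4}=A^2$, and we put $\bw=0$ afterwards. Every frame below has $\bar a\ge A$, so \eqref{w} holds. We shall see that $t_*$ is never reached.

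\emph{Amplification.} Start in the frame $(0,\lambda_0,\lambda_0)$. Apply Proposition \ref{stepL} repeatedly, multiplying $a$ by $G$ each time, for as long as $a\lambda_0<\sigma_0$. Here $\sigma_0\le1/G$ is a small constant. This takes $O(\log(1/\varepsilon))$ steps. By \eqref{a3}, the total increase of $\|\varphi\|^2$ is at most $C\sigma_0^2+C\lambda_0\log(1/\varepsilon)\le1$. So the hypotheses are preserved by induction. At the end, $\sigma_0\le a\lambda_0\le1$ and $\int_I\Phi\ge1/2-|c_0|/a\ge1/3$.

\emph{Transition.} Proposition \ref{stepN} gives a droplet with $\lambda_1\asymp\lambda_0$, $a_1\asymp A\Lambda^\iota$ and $a_1\lambda_1\ge\Lambda_0$.

\emph{Growth.} Let $N$ be the least integer with $R^N\lambda_1\ge\varepsilon$. Then $2^N\asymp\Lambda^{(1+\iota)/j}$. Since $(1+\iota)/j<\iota<2(1+\iota)/j$, we have $2^N\le a_1/A\le4^N$. We can therefore perform $N$ droplet steps and choose the factors $b$ so that the final frame has
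\[
A\le a_f<2A,\qquad\varepsilon\le\lambda_f<R\varepsilon .
\]
Along the way $a\lambda$ increases and $|x_c|+\lambda\le C\varepsilon$, as required. Denote the final time by $T_\varepsilon$.

\emph{Summation.} For $|\alpha|\le4$ and $1\le\beta\le2$,
\begin{equation}\label{sum}
\sum_{\text{steps}}\bar a^\alpha\lambda^\beta\le CA^\alpha\varepsilon^\beta .
\end{equation}
Indeed, going back one growth step multiplies the term by at most $4^4/R\le1/4$. Each of the $O(\log(1/\varepsilon))$ earlier terms is at most $CA^\alpha\varepsilon^\beta\Lambda^{3\iota-1}$, and $\Lambda^{3\iota-1}\le\varepsilon^{\theta/2}$. From \eqref{sum} and Lemma \ref{apriori} we obtain
\[
T_\varepsilon\le C\varepsilon^2/A^2,\qquad\sup_{t\le T_\varepsilon}\|\varphi\|^2+\int_0^{T_\varepsilon}D\le C\Lambda^2,\qquad\int_0^{T_\varepsilon}\|\nabla\mu\|^2\le CA^4\varepsilon^2 .
\]

\emph{The momentum equation.} Since $\|\nabla\varphi\|_{L^4}\le C\|\varphi\|^{1/4}\|\varphi\|_{H^2}^{3/4}$, we have $\int_0^{T_\varepsilon}\|\nabla\varphi\|_{L^4}^2\le C\Lambda^2T_\varepsilon^{1/4}$. For $t\le\min\{t_*,T_\varepsilon\}$, \eqref{vort} then gives
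\begin{equation}\label{small}
\|\bw\|_{L^4(\Omega)}+\|\bw\|_{L^2(\Gamma)}\le CA^2\varepsilon\,\Lambda T_\varepsilon^{1/8}\le CA^2(A\varepsilon^3)^{3/4}\le CA^2\varepsilon^{3\theta/4}<A^2 .
\end{equation}
Hence $t_*$ is not reached, and we have a strong solution of \eqref{chns} on $[0,T_\varepsilon]$ with $\bh=(\bU+\bw)|_\Gamma$.

\emph{Effect and price.} The final state is a droplet, so
\[
\|\varphi(T_\varepsilon)\|\ge a_f\lambda_f\big(\sqrt{\pi/2}-\delta_2-o(1)\big)\ge A\varepsilon .
\]
By \eqref{plateau}, every growth step increases the mass. The last adds at least $a_f\lambda_f^2\ge A\varepsilon^2$, and the one before it adds at least $A\varepsilon^2/R^2$. By \eqref{M} and \eqref{U}, the steps before the growth stage change the mass by $O(\lambda_0\log(1/\varepsilon))=o(A\varepsilon^2)$. This proves \eqref{effect} at time $T_\varepsilon$.

By \eqref{U}, one step contributes at most $C_p\bar a^{2q-2}\lambda^{2-q+q/p}$ to $\|\bU\|_{q,p}^q$. So \eqref{sum} gives \eqref{price} for $\bU$. For $\bw$ it follows from \eqref{small} and the bound on $T_\varepsilon$.

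Finally, continue past $T_\varepsilon$ with $\bU=0$. Multiply the resulting tangential trace by a smooth function of time that falls from $1$ to $0$ in a very short interval after $T_\varepsilon$, and solve \eqref{chns} with this control up to time $T$. The mass no longer changes, and the norms in \eqref{price} increase arbitrarily little. \qed

\section{Optimality of the Bounds}
For $r>0$, define
\[
\mathcal R_p(T,r)=\sup\Big\{\sup_{t\le T}\|\varphi(t)\|:\ \bh\in\mathcal U,\ \|\bh\|_{L^p(\Sigma)}\le r\Big\}.
\]

\begin{theorem}\label{sharp}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item If $1\le p<5/3$, then $\mathcal R_p(T,r)=\infty$ for all $T\in(0,1]$ and $r>0$.
\item For fixed $T$, $\mathcal R_{5/3}(T,r)$ is finite, and $\mathcal R_{5/3}(T,r)\asymp r^{5/4}$ as $r\to\infty$.
\item If $r^2=T^{-\gamma}$ with $1/4<\gamma<5/8$, then $\mathcal R_2(T,r)\asymp T^{1/6}r^{4/3}$ as $T\to0$.
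\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are \eqref{Y2}. For the lower bounds we use Theorem \ref{drop}.

(1) By H\"older's inequality we may assume $p>1$. Take $A=\varepsilon^{-1-\theta}$. Then $\sup_t\|\varphi\|\ge\varepsilon^{-\theta}$, while $\|\bh\|_{L^p(\Sigma)}\le C\varepsilon^{5/p-3-\theta(2-2/p)}\to0$ if $\theta$ is small.

(2) Take $A=\varepsilon^{-2}$. Then $\sup_t\|\varphi\|\ge\varepsilon^{-1}$ and $\|\bh\|_{L^{5/3}(\Sigma)}\le C\varepsilon^{-4/5}$.

(3) Define $A$ and $\varepsilon$ by $A^2\varepsilon=cr^2$ and $\varepsilon^2/A^2=cT$, with $c$ small. As $T\to0$, we have $\varepsilon\to0$ and
\[
\frac{\log A}{\log(1/\varepsilon)}\to\frac{2\gamma+1}{2(1-\gamma)}\in(1,3).
\]
So Theorem \ref{drop} applies. It gives $\|\bh\|_{L^2(\Sigma)}^2\le CA^2\varepsilon\le r^2$ and $\sup_t\|\varphi\|\ge A\varepsilon=c^{5/6}T^{1/6}r^{4/3}$.
\end{proof}

For $m\ne0$, let $\mathcal U_m$ be the set of controls in $\mathcal U$ with $\mathfrak m(\bh)/m\ge1$, and let $\mathcal K_p(T,m)=\inf_{\mathcal U_m}\|\bh\|_{2,p}^2$.

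\begin{theorem}\label{mass}
Let Assumption \ref{ass} hold and $m\ne0$. If $1\le p<7/5$, then $\inf_{\mathcal U_m}\|\bh\|_{L^p(\Sigma)}=0$ for every $T\in(0,1]$. Moreover, there are $c,C>0$, independent of $m$, such that for $T\le T_0(m)$,
\begin{align*}
c|m|^{10/9}T^{-4/9}&\le\mathcal K_{3/2}(T,m)\le C|m|^{10/9}T^{-4/9},\\
c|m|^{18/17}T^{-8/17}&\le\mathcal K_2(T,m)\le C|m|\,T^{-1/2}.
\end{align*}
\end{theorem}
\begin{proof}
Apply Theorem \ref{drop} with $\theta=1/2$ and $A=|m|\varepsilon^{-2}$. For $1<p<7/5$ we get $\|\bh\|_{L^p(\Sigma)}\le C_{m,p}\,\varepsilon^{7/p-5}\to0$, and the case $p=1$ follows. We also get $\|\bh\|_{2,p}^2\le Cm^2\varepsilon^{2/p-4}$ for $p=3/2$ and $p=2$. The choice $\varepsilon=c(m^2T)^{1/6}$ gives the two upper bounds.

For the lower bounds, let $\bh\in\mathcal U_m$ and $E=\|\bh\|_{2,p}^2$. We may assume $E\le T^{-1/2}$, since otherwise there is nothing to prove for small $T$. By \eqref{Y2}, $T\mathcal Y\le C(T+(TE)^\alpha)$, where $\alpha=6/5$ for $p=3/2$ and $\alpha=4/3$ for $p=2$. This tends to zero, so \eqref{M} gives
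\[
|m|\le CE^{1/2}\big(T^{1/3}+(TE)^{\alpha/3}\big)\le CT^{1/12}+CE^{1/2}(TE)^{\alpha/3}.
\]
For small $T$ the first term is below $|m|/2$. Solving for $E$ completes the proof.
\end{proof}

\begin{remark}
If $|\varphi|\le M$ on $\Sigma$, then \eqref{massid} forces $\|\bh\|_{L^1(\Sigma)}\ge|m|/M$ and $\|\bh\|_{L^2(\Sigma)}^2\ge m^2/(M^2|\Gamma|T)$ for $\bh\in\mathcal U_m$. By Theorem \ref{mass}, any such control whose quadratic cost is at most $2\mathcal K_2(T,m)$ has $\sup_\Sigma|\varphi|\ge c|m|^{1/2}T^{-1/4}$ for small $T$. So in the model \eqref{chns}, the cheapest fast changes of composition take the concentration far outside the physical range $[-1,1]$.
\end{remark}

\begin{remark}
Three points are left open. We do not know the exact order of $\mathcal K_2$. We do not know whether the mass can be changed at arbitrarily small $L^p(\Sigma)$ cost for $7/5\le p<5/3$. Finally, the normal component of our controls can be supported in any arc around $\bx_*$, by the choice of $g_1$, but we have not localised the tangential component.
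\end{remark}

\begin{thebibliography}{99}
\bibitem{Abels} H. Abels, On a diffuse interface model for two-phase flows of viscous, incompressible fluids with matched densities, \emph{Arch. Ration. Mech. Anal.} 194 (2009), 463--506.
\bibitem{AL} H. W. Alt and S. Luckhaus, Quasilinear elliptic-parabolic differential equations, \emph{Math. Z.} 183 (1983), 311--341.
\bibitem{BBD} M. Bag, T. Biswas and S. Dharmatti, Optimal boundary control for the Cahn-Hilliard-Navier-Stokes equations, arXiv:2305.02501.
\bibitem{BBD2} M. Bag, T. Biswas and S. Dharmatti, On the Cahn-Hilliard-Navier-Stokes equations with nonhomogeneous boundary, arXiv:2206.15040.
\bibitem{Boyer} F. Boyer, Mathematical study of multi-phase flow under shear through order parameter formulation, \emph{Asymptot. Anal.} 20 (1999), 175--212.
\bibitem{BC} H. Brezis and M. G. Crandall, Uniqueness of solutions of the initial-value problem for $u_t-\Delta\varphi(u)=0$, \emph{J. Math. Pures Appl.} 58 (1979), 153--163.
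\bibitem{Coron} J.-M. Coron, On the controllability of the 2-D incompressible Navier-Stokes equations with the Navier slip boundary conditions, \emph{ESAIM Control Optim. Calc. Var.} 1 (1996), 35--75.
\bibitem{DiB} E. DiBenedetto, Continuity of weak solutions to a general porous medium equation, \emph{Indiana Univ. Math. J.} 32 (1983), 83--118.
\bibitem{FGH} A. V. Fursikov, M. D. Gunzburger and L. S. Hou, Boundary value problems and optimal boundary control for the Navier-Stokes system: the two-dimensional case, \emph{SIAM J. Control Optim.} 36 (1998), 852--894.
\bibitem{Gazzola} F. Gazzola, Finite-time blow-up for the forced 2D Navier-Stokes equations, arXiv:2608.18802.
\bibitem{GMT} A. Giorgini, A. Miranville and R. Temam, Uniqueness and regularity for the Navier-Stokes-Cahn-Hilliard system, \emph{SIAM J. Math. Anal.} 51 (2019), 2535--2574.
\bibitem{GH} O. Glass and T. Horsin, Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches, \emph{J. Math. Pures Appl.} 93 (2010), 61--90.
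\bibitem{HMT} V. Hern\'andez-Santamar\'ia, S. Majumdar and L. de Teresa, Global controllability of the Cahn-Hilliard equation, arXiv:2512.12562.
\bibitem{HMW} V. Hern\'andez-Santamar\'ia, S. Majumdar and Y. Wu-Zhang, Global strong solutions of the three-dimensional Cahn--Hilliard--Navier--Stokes system via finite-dimensional scalar forcing, arXiv:2610.40898.
\bibitem{HW} M. Hinterm\"uller and D. Wegner, Optimal control of a semidiscrete Cahn-Hilliard-Navier-Stokes system, \emph{SIAM J. Control Optim.} 52 (2014), 747--772.
\bibitem{Lions} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, Paris, 1969.
\bibitem{Seidman} T. I. Seidman, How violent are fast controls?, \emph{Math. Control Signals Systems} 1 (1988), 89--95.
\bibitem{Vaz1} J. L. V\'azquez, \emph{Smoothing and Decay Estimates for Nonlinear Diffusion Equations}, Oxford University Press, 2006.
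\bibitem{Vaz2} J. L. V\'azquez, \emph{The Porous Medium Equation: Mathematical Theory}, Oxford University Press, 2007.
\end{thebibliography}

\end{document}
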